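# Capacity Versus Number of Filters for a Simplified Two-User Optical Fiber Model with Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-user optical fiber model with Kerr non-linearity, group velocity mismatch, square pulses and no second-order dispersion is studied when each receiver takes $D$ linear samples per symbol. For equal powers $P$, unit noise and $D\le\sqrt P$, the capacity region with the best non-adaptive filters is determined to within a constant. The sum capacity is $\frac43\log(PD)+O(1)$, and it is $\log(PD^2)+O(1)$ with the frequency-shifted matched filters of Ghozlan and Kramer. Non-adaptive receivers can therefore give both users a high-power pre-log of 1 if and only if $D\ge P^{1/2-o(1)}$. In contrast, if the filters may be retuned between symbols, then two filters suffice and one does not. In the two-filter scheme, each transmitter uses the non-linearity to announce its next amplitude to the other user's receiver.

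## I. Introduction

Kerr non-linearity spreads an optical signal over more dimensions than it occupied at launch. The rates that a fiber supports thus depend on how many dimensions the receivers observe.

Ghozlan and Kramer [1] studied a two-user model in which a change in one user's intensity shifts the frequency of the other user's pulse. They achieved the optimal high-power pre-log pair $(1,1)$ by combining interference focusing [2] with one matched filter for every possible shift. The result was extended to three users and other pulses in [3]. The filter bank is large. The scheme of [2] has $J=P^{1/2-o(1)}$ rings with intensities proportional to $1^2,\dots,J^2$. By the divisor bound, these have $P^{1-o(1)}$ distinct differences, and each difference needs a filter.

We determine how far this number can be reduced in the model of [1] with equal powers, over all codes and decoders. The table lists the optimal high-power sum pre-logs when each receiver takes $D$ samples per symbol.

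| Receivers | $D=1$ | $D=2$ | $D=\lfloor P^\alpha\rfloor$, $0<\alpha\le\frac12$ |
|---|---|---|---|
| Matched filters of [1] | $1$ | $1$ | $1+2\alpha$ |
| Arbitrary fixed filters | $4/3$ | $4/3$ | $4(1+\alpha)/3$ |
| Filters retuned between symbols | $3/2$ | $2$ | $2$ |

As a by-product, two fixed filters achieve the *low-noise* pre-log pair $(1,1)$, which answers a question left open in [1].

Several earlier works are related. Keykhosravi *et al.* [4] compare receivers by error rate and number of correlators when there is no group velocity mismatch. Kramer [5] bounds the rates of band-limited receivers for dispersion-free fiber. A fixed undersampler loses signal-to-noise ratio (SNR) when the occupied frequencies are unknown. This effect is called noise folding [6], and Chen, Goldsmith and Eldar [7] find the minimax rate loss of such samplers on multiband channels. In [6], [7] the occupied frequencies are given externally. Here they are determined by another user's codeword, so one user's SNR is traded against the other user's rate. To our knowledge, no lower bound on the number of filters was known for the model of [1].

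## II. Fiber Channel Model

We use the model of [1]. Two fields propagate without loss or second-order dispersion, and noise is added at the receivers. Throughout, $k\in\{1,2\}$ and $\ell=3-k$.

Transmitter $k$ maps a uniform message $W_k$ to symbols $X_k[1],\dots,X_k[n]$ that satisfy

$$\frac1n\sum_{j=1}^n\mathbb E|X_k[j]|^2\le P. \tag{1}$$

The messages are independent, and $X_k[j]=0$ for all other $j$. The launched field $A_k(\tau)$ equals $X_k[j]$ on *slot* $j$, which is the interval $[j,j+1)$.

The fields walk off by $M$ slots, where $M$ is a positive integer. Let each receiver's clock follow its own field. The cross-phase modulation (XPM) phases at time $\tau$ are then [3, (9)–(12)]

$$h_{12}\int_{\tau-M}^{\tau}|A_2(\lambda)|^2d\lambda\qquad\text{and}\qquad h_{21}\int_{\tau}^{\tau+M}|A_1(\lambda)|^2d\lambda,$$

where $h_{12},h_{21}>0$. Define

$$\kappa_k=\frac{h_{\ell k}}{2\pi},\qquad \nu_k[j]=\kappa_k|X_k[j]|^2,\qquad \tilde X_k[j]=X_k[j]e^{ih_{kk}|X_k[j]|^2}.$$

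Self-phase modulation $X_k\mapsto\tilde X_k$ is a bijection that preserves the modulus, so a transmitter can choose $\tilde X_k$ directly. The waveform at receiver $k$ is

$$r_k(j+t)=\tilde X_k[j]\,e^{i2\pi(\Phi_k[j]+tV_k[j])}+z_k(j+t),\qquad 0\le t<1, \tag{2}$$

where

$$\Phi_k[j]=\sum_{q=1}^M\nu_\ell[j'-q],\qquad V_k[j]=\nu_\ell[j']-\nu_\ell[j'-M]. \tag{3}$$

Here $j'=j$ for $k=1$ and $j'=j+M$ for $k=2$. (The indices printed for receiver 2 in [1] differ. We use those given by the integrals above.) The $z_k$ are independent circularly-symmetric white Gaussian noises of intensity $N$. Interference focusing means that every $\nu_k[j]$ is an integer.

Let $e_{j,v}(\tau)=e^{i2\pi v(\tau-j)}$ on slot $j$, and let it vanish elsewhere. We have

$$\langle e_{j,v},e_{j,f}\rangle=u(v-f),\qquad u(x)=\frac{e^{i2\pi x}-1}{i2\pi x},\qquad u(0)=1. \tag{4}$$

Rescaling the inputs changes only the coefficients $h_{k\ell}$ and $h_{kk}$. We therefore take $N=1$ and $P\ge1$, except for the low-noise result. Logarithms are natural. Implied constants depend only on $h_{12},h_{21}$ and $M$.

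## III. Receiver Models

Let $D$ be a positive integer. We restrict only how samples are taken, and allow arbitrary decoding.

**Definition 1.** A *fixed receiver* of size $D$ observes the inner products of $r_k$ with at most $nD$ orthonormal functions $g_q\in L^2(\mathbb R)$, which are chosen together with the codes. It is a *matched bank* if these functions are $e_{j,f}$ with $1\le j\le n$ and $f\in\mathcal F_k$, where $\mathcal F_k\subset\mathbb Z$ and $|\mathcal F_k|\le D$.

Matched banks are the receivers of [1]. The filters of a general fixed receiver may vary with time and may extend over many slots. Orthonormality loses no generality, by the Gram–Schmidt procedure.

**Definition 2.** A *tunable receiver* of size $D$ observes, in each slot, the inner products of $r_k$ with $D$ orthonormal functions supported on that slot. These functions may depend measurably on the receiver's samples from earlier slots.

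There is no feedback to the transmitters. A rate pair is achievable if the average error probabilities vanish as $n\to\infty$. As in [1], the high-power and low-noise pre-logs $\overline r_k$ and $\underline r_k$ are the limits of $R_k/\log(P/N)$ as $P\to\infty$ and as $N\to0$, respectively. The following results hold for the model (1)–(3).

**Theorem 1.** Let $1\le D\le\sqrt P$. With fixed receivers of size $D$, the capacity region is within a constant per user of the set of non-negative pairs satisfying

$$R_1,R_2\le\log P,\qquad 5R_1+4R_2\le6\log(PD),\qquad 4R_1+5R_2\le6\log(PD). \tag{5}$$

The constant does not depend on $P$ or $D$.

In particular, the sum capacity is $\frac43\log(PD)+O(1)$. Both users can achieve $\log P-O(1)$ if and only if $D$ is at least of order $\sqrt P$.

**Theorem 2.** Let $1\le D\le\sqrt P$. With the best matched banks of size $D$, the sum capacity is $\log(PD^2)+O(1)$.

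**Theorem 3.** With tunable receivers of size 1, the high-power pre-log region is

$$0\le\overline r_1,\overline r_2\le1,\qquad \overline r_1+\overline r_2\le3/2.$$

With tunable receivers of size 2, both users can simultaneously achieve $\log P-O(\log\log P)$ as $P\to\infty$.

**Theorem 4.** For every fixed $P>0$, the matched banks $\mathcal F_1=\mathcal F_2=\{0,1\}$ achieve the low-noise pre-log pair $(1,1)$.

## IV. Outer Bounds

A user who exceeds pre-log $1/2$ must put information into its intensity. This makes the frequency at the other receiver uncertain, and a few filters cannot collect much energy at many frequencies. We make this argument precise.

Fix $P$ and a reliable sequence of codes. Let $\underline Y_k$ denote all samples of receiver $k$. Take $n$ so large that Fano's inequality gives $H(W_k|\underline Y_k)\le n$. Define the coarse intensities and their entropy per symbol by

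$$Q_k[j]=\big\lfloor\nu_k[j]/\sqrt P\big\rfloor,\qquad \eta_k=\tfrac1nH(Q_k^n).$$

By (1) and (3), we have

$$\frac1n\sum_{j=1}^n\mathbb E|V_k[j]|\le2\kappa_\ell P. \tag{6}$$

### A. Four Lemmas

The first lemma is a standard large-sieve estimate, proved by Gallagher's method [8].

**Lemma 1.** For every $g\in L^2(\mathbb R)$ and every slot $j$,

$$\sum_{m\in\mathbb Z}\ \sup_{m\le v<m+1}|\langle e_{j,v},g\rangle|^2\le14\int_j^{j+1}|g|^2.$$

*Proof.* Let $F(v)=\langle e_{j,v},g\rangle$. Plancherel's theorem gives $\|F\|_2^2=\int_j^{j+1}|g|^2$ and $\|F'\|_2\le2\pi\|F\|_2$. For $v\in[m,m+1]$ we have

$$|F(v)|^2\le\int_m^{m+1}\big(|F|^2+2|FF'|\big).$$

Sum over $m$, apply the Cauchy–Schwarz inequality, and use $1+4\pi<14$. ∎

**Lemma 2.** Let $K$ be an integer random variable with finite mean, let $b:\mathbb Z\to[0,\infty)$ be summable, and let $s\ge1$. Then

$$H(K)+\mathbb E\log(1+s\,b(K))\le\log\big(s(\|b\|_1+3)\big)+2\,\mathbb E|K|/s.$$

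*Proof.* The weights $w(m)=(1+s\,b(m))(1+|m|/s)^{-2}$ have sum at most $s\|b\|_1+1+2s$. Now use Gibbs' inequality $H(K)\le\log\sum_mw(m)-\mathbb E\log w(K)$ and the bound $\log(1+x)\le x$. ∎

**Lemma 3.** Let $T_1,\dots,T_n$ be discrete random variables. If the value of each $T_j$ confines $V_k[j]$ to an interval of length $2\sqrt P$, then $H(Q_\ell^n|T^n)\le n\log4$.

*Proof.* For $k=1$ we have $\nu_2[j]=\nu_2[j-M]+V_1[j]$. Thus $Q_2[j-M]$ and $T_j$ confine $\nu_2[j]$ to an interval of length $3\sqrt P$, which leaves at most four values for $Q_2[j]$. Apply the chain rule in increasing order of $j$. For $k=2$, use $\nu_1[j]=\nu_1[j+M]-V_2[j]$ and decreasing order. ∎

For a fixed receiver, define the fraction of pulse $j$ that is collected, and the resulting average log-SNR, by

$$G_k[j]=\sum_q|\langle e_{j,V_k[j]},g_q\rangle|^2\le1,\qquad \sigma_k=\frac1n\sum_{j=1}^n\mathbb E\log(1+PG_k[j]).$$

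**Lemma 4.** A fixed receiver satisfies

$$R_k\le\sigma_k+O(1),\qquad R_k\le\eta_k+\tfrac12\sigma_k+O(1). \tag{7}$$

Every receiver, even one that observes the whole waveform, satisfies

$$R_k\le\log P+O(1),\qquad R_k\le\eta_k+\tfrac12\log P+O(1). \tag{8}$$

*Proof.* We have $nR_k\le I(W_k;\underline Y_k|W_\ell)+n$. Condition on a value of $W_\ell$, which fixes the numbers $G_j=G_k[j]$. Then

$$\underline Y_k=\mathbf AU+Z,\qquad U_j=\sqrt{G_j}\,\tilde X_k[j],$$

where $Z$ is a standard complex Gaussian vector and $\mathbf A$ is a fixed matrix whose $n$ columns have norm at most 1.

Round each $U_j$ to a nearest Gaussian integer $\hat U_j$. Let $E=U-\hat U$, $\mathbf C=\mathbb E[EE^*]$ and $\mathbf B=\mathbf A^*\mathbf A$. Gaussian vectors maximize entropy, so

$$I(W_k;\underline Y_k)\le H(\hat U)+h(\mathbf AE+Z)-h(Z)\le H(\hat U)+\log\det(\mathbf I+\mathbf{CB}).$$

The matrices $\mathbf C$ and $\mathbf B$ are positive semidefinite with diagonal entries at most 1. All their minors have modulus at most 1. Indeed, for index sets $\mathcal S,\mathcal T$ of equal size, the Cauchy–Schwarz and Hadamard inequalities give

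$$|\det\mathbf C_{\mathcal S,\mathcal T}|^2\le\det\mathbf C_{\mathcal S,\mathcal S}\det\mathbf C_{\mathcal T,\mathcal T}\le1,$$

and likewise for $\mathbf B$. By the Cauchy–Binet formula,

$$\det(\mathbf I+\mathbf{CB})=\sum_{|\mathcal S|=|\mathcal T|}\det\mathbf C_{\mathcal S,\mathcal T}\det\mathbf B_{\mathcal T,\mathcal S}\le4^n.$$

It remains to bound $H(\hat U)$. Rounding the points of a disc or annulus of area $a$ and outer radius $\rho$ produces at most $a+O(1+\rho)$ Gaussian integers. This is because the unit squares centered at those integers lie within distance $\sqrt2$ of the set.

Let $L_j=1+\lfloor|X_k[j]|^2/P\rfloor$, so that $\sum_j\mathbb EL_j\le2n$. Lemma 2 with $b=0$ and $s=1$ gives $H(L^n)=O(n)$. We also have $\sum_j\mathbb E\log L_j=O(n)$.

Given $L_j$, the point $U_j$ lies in a disc of radius $\rho_j=\sqrt{L_jPG_j}$. Hence $\hat U_j$ has $O(L_j(1+PG_j))$ possible values, and

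$$H(\hat U)\le\sum_j\log(1+PG_j)+O(n).$$

Given $Q_k[j]$ as well, $U_j$ lies in an annulus of outer radius at most $\rho_j$ and area at most $\pi G_j\sqrt P/\kappa_k\le\pi\rho_j/\kappa_k$. Then $\hat U_j$ has $O(1+\rho_j)$ possible values, and

$$H(\hat U)\le H(Q_k^n)+\frac12\sum_j\log(1+PG_j)+O(n).$$

Averaging over $W_\ell$, which is independent of $Q_k^n$, proves (7).

Finally, given $W_\ell$, the samples $\langle r_k,e_{j,V_k[j]}\rangle$ are a sufficient statistic for $W_k$. The same argument with $G_j=1$ proves (8). ∎

### B. Fixed Receivers

Let $K_j=\lfloor V_k[j]\rfloor$ and

$$b_j(m)=\sum_q\ \sup_{m\le v<m+1}|\langle e_{j,v},g_q\rangle|^2. \tag{9}$$

Then $G_k[j]\le b_j(K_j)$, and Lemma 1 gives $\sum_j\|b_j\|_1\le14nD$. Lemma 3 gives $n\eta_\ell\le\sum_jH(K_j)+n\log4$. Apply Lemma 2 with $s=P$ to each slot and average over $j$. By (6) and the concavity of the logarithm,

$$\eta_\ell+\sigma_k\le\log(PD)+O(1). \tag{10}$$

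We use the first bound of (7) for $3R_1$, and the second for $2R_1$ and $4R_2$. This gives

$$\begin{aligned}5R_1+4R_2&\le3\sigma_1+(2\eta_1+\sigma_1)+(4\eta_2+2\sigma_2)+O(1)\\&=4(\eta_2+\sigma_1)+2(\eta_1+\sigma_2)+O(1)\\&\le6\log(PD)+O(1).\end{aligned}$$

The same holds with the users exchanged. Together with (8), this proves the outer bound of Theorem 1.

### C. Matched Banks

Call slot $j$ *far* if $V_k[j]$ is more than $\sqrt P$ from every element of $\mathcal F_k$, and let $p_j$ be the probability of this event. Since $|u(x)|\le1/(\pi|x|)$, a far slot has $PG_k[j]\le D$. Hence

$$\mathbb E\log(1+PG_k[j])\le(1-p_j)\log P+p_j\log D+\log2. \tag{11}$$

Let $T_j$ record whether the slot is far. If it is far, $T_j$ also records $\lfloor V_k[j]/\sqrt P\rfloor$. Otherwise, it records an element of $\mathcal F_k$ nearest to $V_k[j]$. Applying Lemma 2 with $b=0$ and $s=\sqrt P$, conditioned on the slot being far, we obtain

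$$H(T_j)\le(1-p_j)\log D+\tfrac12p_j\log P+2\,\mathbb E|V_k[j]|/P+O(1). \tag{12}$$

Add half of (11) to (12) and average over $j$. Lemma 3 and (6) give

$$\eta_\ell+\tfrac12\sigma_k\le\tfrac12\log P+\log D+O(1).$$

Summing over $k$ and using (7) yields $R_1+R_2\le\log(PD^2)+O(1)$. This is the outer bound of Theorem 2.

### D. One Tunable Filter

Let $Y_j$ be the sample of receiver 1 in slot $j$, and let $K_j=\lfloor V_1[j]\rfloor$. The noise in $Y_j$ is standard complex Gaussian and independent of $(W_1,W_2,Y^{j-1})$. Since $W_1$ and $Q_2^n$ are independent, Fano's inequality and Lemma 3 give

$$\begin{aligned}n(R_1+\eta_2)&\le I(W_1,W_2;Y^n)+H(W_1,Q_2^n|Y^n)\\&\le\sum_j\big[h(Y_j|Y^{j-1})+H(K_j|Y^j)\big]+O(n)\\&=\sum_j\big[H(K_j|Y^{j-1})+h(Y_j|K_j,Y^{j-1})\big]+O(n).\end{aligned} \tag{13}$$

Define $b_j$ by (9) for the single filter of slot $j$. It is determined by $Y^{j-1}$, and $\|b_j\|_1\le14$. Put $s_j=1+Pb_j(K_j)$. We have

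$$\mathbb E\big[|Y_j|^2\,\big|\,W_1,W_2,Y^{j-1}\big]\le1+|X_1[j]|^2b_j(K_j)\le s_j\big(1+|X_1[j]|^2/P\big).$$

Comparison with a complex Gaussian density of variance $s_j$ gives

$$h(Y_j|K_j,Y^{j-1})\le\mathbb E\log(\pi s_j)+1+\mathbb E|X_1[j]|^2/P.$$

Lemma 2, conditioned on $Y^{j-1}$, gives

$$H(K_j|Y^{j-1})+\mathbb E\log s_j\le\log(17P)+2\,\mathbb E|K_j|/P.$$

Substituting into (13) and using (1) and (6), we find $R_1+\eta_2\le\log P+O(1)$. The second bound of (8) for user 2 now yields

$$R_1+R_2\le\tfrac32\log P+O(1).$$

Together with the first bound of (8), this proves the outer bound of Theorem 3.

## V. Interference Focusing with Comb Filters

Our schemes use *frames* of $B$ symbols followed by $M$ zeros. By (3), different frames do not interact, so the channel is memoryless from frame to frame. Independent random codebooks give user $k$ any rate below $1/(B+M)$ times the mutual information between its frame and its samples. We may assume that $P$ is large, since bounded $P$ is absorbed by the constants.

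We space the rings equally in *intensity*, so that they have few differences. For an integer $1\le J_k\le\sqrt P$, let

$$\nu_k=\Delta_k(J_k+m),\qquad m\in\{0,\dots,J_k-1\},\qquad \Delta_k=\Big\lfloor\frac{\kappa_kP}{2J_k}\Big\rfloor. \tag{14}$$

Let the phase of $\tilde X_k$ take $\Lambda_k$ equally spaced values. For large $P$ we have $\Delta_k\ge\kappa_kP/(4J_k)$, and hence:

- $P/4\le|X_k|^2\le P$;
- distinct radii differ by at least $\sqrt P/(8J_k)$;
- distinct points of one ring are at least $2\sqrt P/\Lambda_k$ apart.

**Lemma 5.** Let $D,J_1,J_2$ be integers in $[1,\sqrt P]$, and put $\Gamma_k=\lceil4J_\ell/D\rceil$ and $S_k=P/\Gamma_k$. Fixed receivers of size $D$ simultaneously achieve

$$R_k\ge\tfrac12\log S_k+\min\{\log J_k,\tfrac12\log S_k\}-O(1),\qquad k=1,2.$$

If $\Gamma_1=\Gamma_2=1$, the receivers are matched banks.

*Proof.* Use independent uniform symbols from (14) with $\Lambda_k=\lceil\sqrt{S_k}\rceil$. Every $\Phi_k[j]$ is an integer. The shift $V_k[j]$ belongs to $\{\Delta_\ell m:m\in\mathbb Z,\ |m|<2J_\ell\}$, also at the edges of a frame.

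Partition this set into at most $D$ groups of size at most $\Gamma_k$. For each group $\mathcal G$, use the *comb filter*

$$|\mathcal G|^{-1/2}\sum_{f\in\mathcal G}e_{j,f}.$$

These filters are orthonormal. The comb that contains $V_k[j]$ puts out $\tilde X_k[j]/\sqrt{|\mathcal G|}+Z$, where $Z$ is standard complex Gaussian. The other combs put out only noise.

The receiver selects the output of largest modulus. The selection is correct if all noise samples in the slot have modulus below $\sqrt{S_k}/4$. It therefore fails with probability $p\le De^{-S_k/16}$. Since $S_k\ge\sqrt P/5$, we have $p\log(J_k\Lambda_k)=O(1)$.

Now reveal whether the selection is correct, and reveal the Gaussian integer nearest to $Z$. This side information has entropy $O(1)$. If the selection is correct, then $\tilde X_k[j]$ lies in a known disc of radius $\sqrt{\Gamma_k}$. The disc meets $O(1+J_k/\sqrt{S_k})$ rings. It contains $O(1)$ points of each ring, because $2\sqrt P/\Lambda_k\ge\sqrt{\Gamma_k}$. Thus

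$$H(X_k[j]\,|\,\underline Y_k)\le\log(1+J_k/\sqrt{S_k})+O(1).$$

Subtract this from the input entropy $\log(J_k\Lambda_k)$ per symbol, and let $B\to\infty$. ∎

We apply Lemma 5 to the corner points of (5).

First, let $J_1=J_2=\lfloor(PD)^{1/3}\rfloor$. Since $D\le(PD)^{1/3}\le\sqrt P$, we have $S_k\ge(PD)^{2/3}/5$. Both users achieve $\frac23\log(PD)-O(1)$.

Second, let $J_1=\lfloor\sqrt P\rfloor$ and $J_2=D$. Then $S_1=P/4$ and $S_2\ge D\sqrt P/5\ge D^2/5$. Up to constants, the users achieve

$$\big(\log P,\ \tfrac14\log P+\tfrac32\log D\big).$$

Exchanging the users gives the third corner. Every point of (5) is dominated by a convex combination of these three points, so time-sharing completes the proof of Theorem 1.

For Theorem 2 with $D\ge4$, take $J_1=J_2=\lfloor D/4\rfloor$. Then $\Gamma_k=1$, and each user achieves $\frac12\log P+\log D-O(1)$. For $D<4$, let user 2 be silent and take $\mathcal F_1=\{0\}$, so that user 1 achieves $\log(1+P)$. This completes the proof of Theorem 2.

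## VI. Interference Focusing with Announcements

A tunable receiver can avoid the SNR loss of a comb if it knows the next shift in advance. We let each transmitter supply this knowledge by a slight defocusing: the fractional part of $\nu_k[j]$ names the next ring. Using present actions to signal future ones is familiar from coordination problems [9].

The receiver reads the fractional part by two-bin frequency interpolation, a classical method (see, e.g., [10]).

**Lemma 6.** Let $\xi\in[-1/8,1/8]$, $w\in\mathbb C$ and $0<\delta\le|w|/10$. Suppose that $y_0=wu(\xi)+\zeta_0$ and $y_1=wu(\xi-1)+\zeta_1$ with $|\zeta_0|,|\zeta_1|\le\delta$. Then

$$\Big|\frac{y_1}{y_1-y_0}-\xi\Big|\le\frac{2\delta}{|w|},\qquad\Big|\frac{y_0}{u(\xi)}-w\Big|\le2\delta.$$

*Proof.* We have $|u(\xi)|\ge0.97$, which gives the second bound. By (4), $(\xi-1)u(\xi-1)=\xi u(\xi)$. Hence

$$\frac{y_1}{y_1-y_0}-\xi=\frac{(1-\xi)\zeta_1+\xi\zeta_0}{wu(\xi)/(\xi-1)+\zeta_1-\zeta_0}.$$

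The numerator has modulus at most $1.25\delta$. The denominator has modulus at least $0.86|w|-2\delta\ge0.66|w|$. ∎

### A. Two Tunable Filters

For both users, let

$$J_k=\Lambda_k=J=\big\lfloor\sqrt P/\log^2P\big\rfloor,\qquad B=\lceil\log P\rceil.$$

In slots $M+2,\dots,B$ of a frame, the ring indices $m_k[j]\in\{0,\dots,J-1\}$ and the phases are independent and uniform. For all other $j$, set both to zero. Transmitter $k$ replaces (14) by

$$\nu_k[j]=\Delta_k(J+m_k[j])+\frac{m_k[j+1]}{8J},\qquad1\le j\le B. \tag{15}$$

We still have $P/4\le|X_k[j]|^2\le P$. The values $\nu_k[j]$ with $j\le M$ are known in advance. Moreover, for every $j$, the value $\nu_k[j]$ determines $\lfloor\nu_k[j+1]\rfloor$.

Whatever the tuning, the $2B$ noise samples of a receiver are standard complex Gaussian. They all have modulus at most $\delta=\log P$, except with probability $p\le2Be^{-\log^2P}$. Assume that they do.

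We show by induction that, before slot $j$, receiver $k$ knows $\nu_\ell[q]$ for all $q<j'$. This holds for $j=1$. If it holds for $j$, then the receiver knows $\Phi_k[j]$ and the integer

$$f=\lfloor\nu_\ell[j']\rfloor-\lfloor\nu_\ell[j'-M]\rfloor.$$

The residual shift $\xi=V_k[j]-f$ is a multiple of $1/(8J)$, and $|\xi|<1/8$.

The receiver tunes its filters to $e_{j,f}$ and $e_{j,f+1}$. Lemma 6 applies with $w=\tilde X_k[j]e^{i2\pi\Phi_k[j]}$. For large $P$, it estimates $\xi$ with error at most

$$4\log P/\sqrt P<1/(16J).$$

Rounding therefore recovers $\xi$ exactly. The receiver obtains $V_k[j]$, and then $\nu_\ell[j']$ from (3). This completes the induction.

Knowing $\xi$ and $\Phi_k[j]$, the receiver also obtains $\tilde X_k[j]$ to within $2\log P$. The constellation (14) has minimum distance at least $\frac18\log^2P$, and the announcement moves each point by $O(P^{-1/2})$. For large $P$, minimum-distance detection thus recovers every ring index and phase. By Fano's inequality, each user achieves

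$$\frac{(1-p)(B-M-1)\log J^2-\log2}{B+M}=\log P-O(\log\log P). \tag{16}$$

### B. One Tunable Filter

Let user $\ell$ transmit as in (15). Let user $k$ set every $m_k[j]=0$ and modulate only its phase.

Receiver $\ell$ then knows $V_\ell[j]$ and $\Phi_\ell[j]$ in advance. With the filter $e_{j,V_\ell[j]}$ it observes $\tilde X_\ell[j]$ in unit noise, and it achieves (16).

Receiver $k$ follows the induction above with the single filter $e_{j,f-1/2}$. It observes $wu(\xi+\frac12)$ plus noise, and it knows $|w|\ge\sqrt P/2$. On $[3/8,5/8]$, the function $|u(x)|=\sin(\pi x)/(\pi x)$ and its derivative are both bounded away from zero. The modulus of the sample therefore determines $\xi$ to within $O(\log P/\sqrt P)$, and rounding again recovers $\xi$ exactly.

The receiver then obtains $\tilde X_k[j]$ to within $O(\log P)$, which identifies the phase. The calculation (16), with $J$ in place of $J^2$, gives pre-log $1/2$.

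Hence $(1,\frac12)$ and $(\frac12,1)$ are achievable, and time-sharing completes the proof of Theorem 3.

### C. Low Noise

Fix $P$ and let $N\to0$. Constants may now depend on $P$. Put

$$\lambda=\log(1/N),\qquad J=\Lambda_k=\big\lfloor N^{-1/2}/\lambda^2\big\rfloor,\qquad B=\lceil\lambda\rceil.$$

Choose the ring indices and phases as in Section VI-A, and send

$$\nu_k[j]=\theta_k\big(1+m_k[j]/J\big),\qquad\theta_k=\min\{1/16,\ \kappa_kP/2\},\qquad 1\le j\le B.$$

The power constraint holds. The shift $V_k[j]$ is a multiple of $\theta_\ell/J$ and satisfies $|V_k[j]|<1/8$. We can thus take $f=0$ in every slot, so no tuning is needed.

Except with probability at most $2Be^{-\lambda^2}$, all noise samples of a receiver in a frame have modulus at most $\delta=\lambda\sqrt N$. The errors in Lemma 6 are then $O(\lambda\sqrt N)$. The spacing of the shifts and the minimum distance of the constellation are both at least of order $\lambda^2\sqrt N$.

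For small $N$, the receiver therefore recovers each $V_k[j]$, tracks $\Phi_k[j]$ by (3), and detects its own symbols. As in (16), both rates are $\lambda-O(\log\lambda)$. This proves Theorem 4. Unequal fixed powers are covered by using the smaller one.

We close with a small illustration of the three types of receiver.

*Example:* In the example of [1], $h_{21}=4$ and user 1 has power 8 and levels $\nu_1\in\{1,4,9\}$. Receiver 2 has seven filters. The equally spaced levels $\{1,5,9\}$ also meet the power constraint. Away from the frame edges they produce only the shifts $\{0,\pm4,\pm8\}$, so five matched filters suffice. One comb replaces all five at the cost of a factor 5 in SNR. With announcements, the ring sequence $5,9,1$ has indices $1,2,0$, and its first two symbols are sent with $\nu_1=5+\frac{2}{24}$ and $\nu_1=9+\frac{0}{24}$. At sufficiently low noise, receiver 2 reads these fractions and follows the shifts with two tunable filters.

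## VII. Conclusion

We studied the two-user square-pulse model of [1] with equal powers and a limited number of samples per symbol. With fixed linear receivers, the $P^{1-o(1)}$ filters used for the high-power pre-log pair $(1,1)$ can be reduced to order $\sqrt P$, and no code or filter design lowers the exponent $1/2$. For fewer filters, interference focusing with comb filters achieves the capacity region to within a constant. If the filters can be retuned between symbols, then two per receiver are necessary and sufficient for $(1,1)$.

These results count samples rather than bandwidth: the combs and tuning ranges in our schemes can still span frequencies of order $P$. We have not treated unequal power exponents, other pulse shapes or more than two users.

## References

[1] H. Ghozlan and G. Kramer, "Interference focusing for simplified optical fiber models with dispersion," in *Proc. IEEE Int. Symp. Inf. Theory*, 2011. arXiv:1107.2100.

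[2] H. Ghozlan and G. Kramer, "Interference focusing for mitigating cross-phase modulation in a simplified optical fiber model," in *Proc. IEEE Int. Symp. Inf. Theory*, 2010. arXiv:1003.2226.

[3] H. Ghozlan and G. Kramer, "Models and information rates for multiuser optical fiber channels with nonlinearity and dispersion," *IEEE Trans. Inf. Theory*, vol. 63, 2017. arXiv:1503.03124.

[4] K. Keykhosravi, M. Tavana, E. Agrell, and G. Durisi, "Demodulation and detection schemes for a memoryless optical WDM channel," *IEEE Trans. Commun.*, vol. 66, no. 7, pp. 2994–3005, 2018.

[5] G. Kramer, "Autocorrelation function for dispersion-free fiber channels with distributed amplification," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[6] M. A. Davenport, J. N. Laska, J. R. Treichler, and R. G. Baraniuk, "The pros and cons of compressive sensing for wideband signal acquisition: Noise folding vs. dynamic range," arXiv:1104.4842, 2011.

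[7] Y. Chen, A. J. Goldsmith, and Y. C. Eldar, "On the minimax capacity loss under sub-Nyquist universal sampling," arXiv:1304.7751, 2013.

[8] P. X. Gallagher, "The large sieve," *Mathematika*, vol. 14, pp. 14–20, 1967.

[9] O. Gossner, P. Hernández, and A. Neyman, "Optimal use of communication resources," *Econometrica*, vol. 74, no. 6, pp. 1603–1636, 2006.

[10] B. G. Quinn, "Estimating frequency by interpolation using Fourier coefficients," *IEEE Trans. Signal Process.*, vol. 42, no. 5, pp. 1264–1268, 1994.
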